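\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{algorithmic}

\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\R{\mathcal{R}}
\def\Q{\mathcal{Q}}
\def\C{\mathcal{C}}
\DeclareMathOperator{\sh}{sh}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Counting Proof of the\\ Partition Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Smieja and Tabor gave a greedy algorithm which takes a countable partition of a subprobability space, finer than a given measurable cover, and rebuilds it from the sets of the cover. They proved that the output is a partition and that the entropy does not increase. We give a short proof of their theorem in the same generality. We inspect the algorithm at the first moment when no remaining cell has measure above a threshold, count what has been removed, and integrate over the threshold. The same argument covers finite and infinite partitions, with finite or infinite entropy.
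\end{abstract}

\section{Introduction}

A lossy encoder reports only the cell of a partition in which a data point lies. The cost of this report is the entropy of the partition, and its accuracy depends on which cells are allowed. A.~R\'enyi \cite{Re} and E.~C.~Posner et al.\ \cite{Po} restricted the cells by means of a metric, while M.~\'Smieja and J.~Tabor \cite{Mix} used an arbitrary measurable cover. In \cite{Red} the latter authors showed, by an algorithm, that it suffices to use cells built from the cover itself. Our purpose is to simplify the proof of that result.

We begin with the terminology of \cite{Red}. Throughout, $(X,\Sigma,\mu)$ is a measure space with $\mu(X)\le 1$. A \emph{partition} is a countable family $\P\subset\Sigma$ of pairwise disjoint sets, called cells, which cover $X$ up to a null set. Its entropy is
\begin{equation}
h(\mu;\P):=\sum_{P\in\P}\sh(\mu(P))\in[0,\infty],
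\end{equation}
where $\sh(x):=x\log_2(1/x)$ and $\sh(0):=0$.

The admissible error is described by an \emph{error-control family}, that is, a cover $\Q\subset\Sigma$ of $X$ of any cardinality. A partition is \emph{$\Q$-acceptable}, written $\P\prec\Q$, if each of its cells lies in a member of $\Q$. The best rate compatible with this error is
\begin{equation}\label{H}
H(\mu;\Q):=\inf\{h(\mu;\P):\P\text{ is a partition},\ \P\prec\Q\},
\end{equation}
with $\inf\emptyset:=\infty$. We write $\Sigma_\Q$ for the $\sigma$-algebra generated by $\Q$.

The algorithm of \cite{Red}, recalled in the next section, turns a partition $\P\prec\Q$ into a family $\R\subset\Sigma_\Q$. The main result \cite[Theorems II.1 and II.2]{Red} says that $\R$ is a $\Q$-acceptable partition and
\begin{equation}\label{main}
h(\mu;\R)\le h(\mu;\P).
\end{equation}
The proof given there\footnote{Our comparison is with the arXiv text \cite{Red}. Its authors return to the subject in \cite{App}, which we were not able to consult.} follows the entropy through two nested infinite processes: transfers of mass within one step, and then the steps themselves. It uses dominated convergence three times.

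Two earlier results give weaker statements. For a finite cover of a probability space, P.-P.~Romagnoli \cite{Ro1} (see also \cite[eq.~(9)]{Ro2}) showed that (\ref{H}) is attained by ordering the cover and taking successive differences. For a general cover, the existence of \emph{some} acceptable $\R\subset\Sigma_\Q$ satisfying (\ref{main}) follows from \cite[Propositions II.1 and II.2]{Mix}. There the cells are sorted once by measure, and the work is done by an infinite version of the Hardy--Littlewood--P\'olya theorem, treated separately in an appendix. The algorithm of \cite{Red} compares the cells anew after every step, and this changes the outcome.

\begin{example}
On $[0,1)$ with Lebesgue measure, take
\begin{align*}
\P&=\{[0,0.4),\ [0.4,0.75),\ [0.75,1)\},\\
\Q&=\{[0,0.6),\ [0.4,0.95),\ [0.75,1)\}.
\end{align*}
Sorting once gives cells of measures $0.6$, $0.35$, $0.05$. The algorithm gives $0.6$, $0.25$, $0.15$, with larger entropy. So (\ref{main}) cannot be obtained by comparison with the sorted construction.
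\end{example}

We prove the full statement, for every run of the algorithm, without following the entropy along the run. A direct count (Lemma~\ref{count}) shows that for every $t>0$
\begin{equation}\label{trunc}
\sum_{R\in\R}\min\{\mu(R),t\}\le\sum_{P\in\P}\min\{\mu(P),t\}.
\end{equation}
Integrating this against $dt/t$ gives (\ref{main}). No exchange inequality, majorization theorem or dominated convergence is used. The only fact needed from analysis is that a series of nonnegative functions can be integrated term by term.

Truncated sums as in (\ref{trunc}) are a classical test for majorization \cite{MOA}. They also occur in the study of a different greedy algorithm, for minimum-entropy coupling. S.~Compton et al.\ \cite[Section 4.2]{Co} bound the mass remaining at a threshold by such a sum and integrate over the threshold, obtaining entropy bounds with an additive error. The same device appears in \cite{CC}. Our contribution is to apply it to partition reduction, where each step before the threshold can be charged to a different cell of $\P$, so that no error term arises.

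\section{Counting Argument for Partition Reduction}

In this section we fix an error-control family $\Q$ and a partition $\P\prec\Q$. The algorithm repeatedly enlarges the heaviest remaining cell to a member of $\Q$ and removes that member from the space.\footnote{This is Algorithm II.1 of \cite{Red} with an indexing slip corrected: the formula for $X_{i+1}$ printed there omits $R_0$.}

\smallskip\hrule\smallskip
\noindent\textbf{Algorithm II.1} (\'Smieja and Tabor).
\smallskip\hrule\smallskip
\begin{algorithmic}
\STATE $i:=0$, \ $X_0:=X$
\WHILE{$\mu(X_i)>0$}
  \STATE choose any $P_i\in\P$ maximizing $\mu(P_i\cap X_i)$
  \STATE choose any $Q_i\in\Q$ containing $P_i\cap X_i$
  \STATE $R_i:=Q_i\cap X_i$, \ $X_{i+1}:=X_i\setminus R_i$
  \STATE $i:=i+1$
\ENDWHILE
\end{algorithmic}
\smallskip\hrule\smallskip

The maximum exists because the numbers $\mu(P\cap X_i)$, $P\in\P$, have the finite positive sum $\mu(X_i)$. The set $Q_i$ exists because $\P\prec\Q$. A run may be finite or infinite, and $\R$ denotes the family of all the sets $R_i$ it produces. Since
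\begin{equation}\label{form}
R_i=Q_i\setminus\bigcup_{j<i}Q_j,
\end{equation}
these sets are pairwise disjoint, belong to $\Sigma_\Q$ and lie in members of $\Q$.

We first express the Shannon function through truncations.

\begin{observation}\label{int}
For $x\in[0,1]$,
\begin{equation}
\int_0^1\min\{x,t\}\,\frac{dt}{t}=x+\ln 2\cdot\sh(x).
\end{equation}
\end{observation}
\begin{IEEEproof}
For $x>0$ the interval $(0,x]$ contributes $x$, and $(x,1]$ contributes $x\ln(1/x)$. For $x=0$ both sides vanish.
\end{IEEEproof}

The next lemma contains the whole analysis of the algorithm.

\begin{lemma}\label{count}
Let $t>0$. Every run of Algorithm II.1 reaches a set $X_k$ such that
\begin{equation}\label{small}
\mu(P\cap X_k)\le t\quad\text{for all }P\in\P,
\end{equation}
and its output $\R$ satisfies \emph{(\ref{trunc})}.
\end{lemma}
\begin{IEEEproof}
As long as (\ref{small}) fails, the algorithm makes another step and removes a set of measure greater than $t$. Since $\mu(X)\le1$, there is a first $k\ge0$ for which (\ref{small}) holds.

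The sets $R_i$ with $i\ge k$ are disjoint subsets of $X_k$, so
\begin{equation}\label{upper}
\sum_{R\in\R}\min\{\mu(R),t\}\le kt+\mu(X_k).
\end{equation}
A chosen cell is removed entirely: $P_i\cap X_{i+1}=\emptyset$. Hence $\C:=\{P_i:i<k\}$ consists of $k$ distinct cells, all disjoint from $X_k$. Each of them has measure greater than $t$, by the minimality of $k$. Using (\ref{small}) for the other cells, we get
\begin{align}
kt+\mu(X_k)&=\sum_{P\in\C}t+\sum_{P\in\P\setminus\C}\mu(P\cap X_k)\notag\\
&\le\sum_{P\in\P}\min\{\mu(P),t\}.
\end{align}
Together with (\ref{upper}), this is (\ref{trunc}).
\end{IEEEproof}

The two assertions of the lemma give the two theorems of~\cite{Red}.

\begin{theorem}\label{part}
For every error-control family $\Q$, every partition $\P\prec\Q$ and every run of Algorithm II.1, the output $\R$ is a $\Q$-acceptable partition contained in $\Sigma_\Q$.
\end{theorem}
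\begin{IEEEproof}
By (\ref{form}), it remains to show that $N:=X\setminus\bigcup_i R_i$ is null. This set lies in every $X_k$, so (\ref{small}) gives $\mu(P\cap N)\le t$ for all $P\in\P$ and all $t>0$. Thus $\mu(N)=\sum_{P\in\P}\mu(P\cap N)=0$.
\end{IEEEproof}

\begin{theorem}\label{ent}
For every error-control family $\Q$, every partition $\P\prec\Q$ and every run of Algorithm II.1, the output $\R$ satisfies $h(\mu;\R)\le h(\mu;\P)$.
\end{theorem}
\begin{IEEEproof}
Integrate (\ref{trunc}) over $(0,1]$ against $dt/t$. All terms are nonnegative, so we may integrate them one by one. In both partitions the measures of the cells add up to $\mu(X)$, and Observation~\ref{int} yields
\begin{equation}
\mu(X)+\ln2\cdot h(\mu;\R)\le\mu(X)+\ln2\cdot h(\mu;\P)
\end{equation}
in $[0,\infty]$. Subtracting the finite number $\mu(X)$ ends the proof.
\end{IEEEproof}

\section{Concluding Remarks}

The consequences for $H(\mu;\Q)$ drawn in \cite{Red} follow at once.

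\begin{corollary}\label{inf}
The infimum in \emph{(\ref{H})} is unchanged if it is restricted to partitions contained in $\Sigma_\Q$. In particular, if some $\Q$-acceptable partition exists, then for each $\e>0$ there is one contained in $\Sigma_\Q$ with entropy at most $H(\mu;\Q)+\e$.
\end{corollary}
\begin{IEEEproof}
Apply Theorems~\ref{part} and~\ref{ent} to each $\P\prec\Q$.
\end{IEEEproof}

\begin{corollary}
If $\Q$ is finite, then $H(\mu;\Q)$ is attained on a partition of the form \emph{(\ref{form})} with distinct $Q_i\in\Q$.
\end{corollary}
\begin{IEEEproof}
There are finitely many such partitions, and any ordering of $\Q$ gives one. Every output of the algorithm is among them, because $\mu(R_i)>0$ forces the $Q_i$ to be distinct. By Theorem~\ref{ent}, one with the least entropy attains (\ref{H}).
\end{IEEEproof}

A change of weight in the integral shows that the algorithm does not increase R\'enyi entropies either. The analogue for the sorted construction is in \cite{Ren}.

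\begin{corollary}
In the setting of Theorem~\ref{ent}, we have $\sum_{R\in\R}\mu(R)^\alpha\le\sum_{P\in\P}\mu(P)^\alpha$ for $0<\alpha<1$, and the reverse inequality for $1<\alpha<\infty$.
\end{corollary}
\begin{IEEEproof}
Repeat the proof of Theorem~\ref{ent} with
\[
\int_0^1\min\{x,t\}\,t^{\alpha-2}\,dt=\frac{x^\alpha-\alpha x}{\alpha(1-\alpha)}
\]
in place of Observation~\ref{int}. The linear terms again cancel.
\end{IEEEproof}

A reader interested only in Corollary~\ref{inf} may prefer the sorted construction of \cite{Mix}. It too can be justified without the Hardy--Littlewood--P\'olya theorem. We use Gibbs' inequality and an idea familiar from entropy-constrained quantization \cite{CLG}: keep the old code lengths while points move to shorter codewords.

\begin{observation}
List the non-null cells $P_0,P_1,\ldots$ of a partition $\P\prec\Q$ so that $p_i:=\mu(P_i)$ is nonincreasing, and choose $Q_i\in\Q$ containing $P_i$. Then \emph{(\ref{form})} defines a $\Q$-acceptable partition $\R\subset\Sigma_\Q$ satisfying \emph{(\ref{main})}.
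\end{observation}
\begin{IEEEproof}
We have $P_j\subset R_0\cup\dots\cup R_j$, so $\R$ is a partition and $P_j$ meets $R_i$ only if $p_i\ge p_j$. Put $r_i:=\mu(R_i)$. The bound $\ln u\le u-1$ gives $\sh(r_i)\le r_i\log_2(1/p_i)+(p_i-r_i)/\ln2$. As $\sum_i p_i=\sum_i r_i=\mu(X)$, we obtain
\[
h(\mu;\R)\le\sum_{i,j}\mu(R_i\cap P_j)\log_2\frac1{p_i}\le\sum_j p_j\log_2\frac1{p_j},
\]
and the last sum is $h(\mu;\P)$.
\end{IEEEproof}

Finally, \cite[Problem III.1]{Red} asks whether (\ref{H}) is attained under a hypothesis which we read as closure of $\Q$ under unions of increasing sequences. With this reading the answer is negative.

\begin{example}
Take $X=(0,1]$ with Lebesgue measure $\lambda$. For $n\ge1$ put $I_n=(2^{-n},2^{1-n}]$, and let $\Q=\{X\setminus I_n\}_{n\ge1}$. No member of $\Q$ contains another, so every increasing sequence in $\Q$ is constant. The partitions $\{I_n,X\setminus I_n\}$ are acceptable, because $I_n\subset X\setminus I_{n+1}$, and they show that $H(\lambda;\Q)=0$. A partition of entropy zero would have a cell of measure one, and no member of $\Q$ contains such a cell.
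\end{example}

\end{document}
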